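# The Exact Price of Stable Collusion in Kelly's Mechanism with Small Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who share resources through Kelly's mechanism can lower prices by bidding together, but each member of a coalition is tempted to leave and enjoy the low prices alone. Singhal and Kavitha showed that this temptation destroys every coalition among more than four symmetric players with linear utilities. We determine how much it achieves for heterogeneous players with concave utilities and side payments. We consider partitions that are stable against unilateral exit, in markets where an optimal allocation gives no player more than a fraction $\varepsilon$ of any resource. Welfare treats payments as transfers.

As $\varepsilon\to0$, the price of anarchy on a single resource tends to $\max_{x\in[0,1]}(1+x^2)/(1+x^3)=1.1184\ldots$. On several resources with additively separable utilities it tends to $8/7$. Both results assume strictly increasing utilities and lowest clearing prices. On general networks it equals $4/3$, so stability gives no improvement over the Johari–Tsitsiklis bound.

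Finally, suppose that each player is privately and independently adamant (refuses to cooperate) with probability $\pi$. The expected relative loss on $r$ resources is then $O(\sqrt{\varepsilon\ln(r+1)/\pi})$. On a single resource, with $\pi\le1/4$, its worst case is of order $\min\{1,\sqrt{\varepsilon/\pi}\}$.

## I. Introduction

Kelly's mechanism [3] divides each resource in proportion to the bids placed on it. Johari and Tsitsiklis [4] proved that its price of anarchy ($P_{oA}$) is $4/3$, on a single link as well as on networks. The loss vanishes when every player is small, which is the usual justification for using the mechanism in large systems. But many small players can become one large player by forming a coalition. The justification thus depends on which coalitions hold together.

Singhal and Kavitha [1] posed this question as a coalition formation game (CFG). For more than four symmetric players with linear utilities on one resource, they found that everyone stays alone, with or without an additional adamant player. They raised the asymmetric case and pursued it in [2], again with linear utilities. Their conclusion agrees with a classical view that free riding undermines large cartels (e.g., [5], [6]). The efficiency loss caused by *given* coalitions has been studied in congestion games [7]. To our knowledge, the worst loss caused by *stable* coalitions of small players in Kelly's mechanism has not been determined. The known results only place the ratio between $1$ and $4/3$.

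We derive this ratio for stability against unilateral exit, in the limit of small players. Unlike the bound of [4], it depends on the structure of the market:

i) it is $1.1184\ldots$ on a single resource;

ii) it is $8/7$ on several resources with separable utilities; and

iii) it is $4/3$ on networks, even when utilities are linear in the rates.

In i) and ii), utilities are strictly increasing and each resource is sold at its lowest clearing price. These two losses require inelastic demand, while the third does not. We then show that a small proportion of *randomly* adamant players restores efficiency on any fixed set of resources, and we obtain the optimal rate for a single resource.

Several ingredients have known ancestors. Participation is sustained by making each member pivotal, as in threshold public goods [8]. Incentives are pooled across markets, as in [9]. Independent noise prevents most players from being pivotal [10], [11], and a related use of noise in efficiency bounds for large games appears in [12].

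## II. Problem Description and Background

Consider a finite set $N$ of players and $r$ resources of unit capacity. Player $i$ has a continuous, concave, nondecreasing utility $U_i:\mathbb R_+^r\to\mathbb R_+$ with $U_i(0)=0$. The market is *separable* if $U_i(x)=\sum_\ell U_{i\ell}(x_\ell)$, where every $U_{i\ell}$ is strictly increasing and vanishes at $0$. A *single-resource* market is a separable market with $r=1$. After rescaling bids and payoffs, the model of [1] is the single-resource case with linear utilities.

A coalition $S$ bids as one player and divides its purchase optimally, so that
$$U_S(x)=\max\Big\{\sum_{i\in S}U_i(x_i):\ \sum_{i\in S}x_i=x,\ x_i\ge0\Big\}.$$
We write $\mu\in\partial U(x)$ if $U(y)\le U(x)+\mu\cdot(y-x)$ for all $y\ge0$. Such a supergradient satisfies $\mu\ge0$ and $\mu\cdot x\le U(x)$.

A partition $\mathcal P$ of $N$ leads to a resource sharing game among its coalitions. The price $p_\ell$ is the total bid on resource $\ell$. Against opposing bids $B$, a share $y$ costs $By/(1-y)$, which is convex in $y$. Accordingly, an *equilibrium* consists of prices $p\ge0$, shares $x_S\ge0$ and multipliers $\mu_S\in\partial U_S(x_S)$ such that, for all $S\in\mathcal P$ and all $\ell$,
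$$\mu_{S\ell}(1-x_{S\ell})=p_\ell,\qquad \sum_{S\in\mathcal P}x_{S\ell}\le1\ \text{ with equality if }p_\ell>0.\tag{1}$$
With positive prices these are exactly the Nash conditions. A zero price describes an uncontested resource, as in the extended game of [4].

**Lemma 1 [Existence].** *Every partition has an equilibrium.*

The proofs of all lemmas are in Appendix B.

The payoff of $S$ is $\varphi_S=U_S(x_S)-p\cdot x_S\ge0$, and the welfare is $W=\sum_SU_S(x_S)$. We thus treat payments as transfers to the operator, as in [4], whereas [1] counts them as losses. The total payment $\|p\|:=\sum_\ell p_\ell$ is at most $W$. Let $W^*>0$ be the maximum welfare over feasible allocations.

The market is **$\varepsilon$-small** if some optimal allocation $z$ has $z_{i\ell}\le\varepsilon$ for all $i,\ell$. This holds, for example, if every utility function is shared by at least $1/\varepsilon$ players. Throughout, $0<\varepsilon\le1/2$ and $\delta:=\sqrt\varepsilon$.

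**Lemma 2 [Payoff of a Lone Player].** *Suppose $i$ is alone at an equilibrium of an $\varepsilon$-small market, with share $y$ and multiplier $\mu$. Then*
$$\varphi_i\ \ge\ U_i(z_i)-\sum_\ell\mu_\ell(z_{i\ell}-y_\ell^2)\ \ge\ U_i(z_i)-\frac{p\cdot z_i}{1-\varepsilon}.$$

If all players are alone, summing gives $W^*/W\le1/(1-\varepsilon)$. For other partitions we have the bound of [4].

**Lemma 3 [Arbitrary Partitions].** *Every equilibrium of every partition satisfies $W^*/W\le4/3$.*

## III. Coalition Formation Game

### A. Stable partitions

Fix one equilibrium for each partition. In a separable market we take the lowest clearing price on each resource (see Section IV). In general markets the selection is arbitrary.

Let $\mathcal P_{-i}$ be the partition in which $i$ has left its coalition and all others stay in place. Let $e_i$ be the payoff of $i$ there. The *slack* of a coalition is
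$$\sigma_S=\varphi_S-\sum_{i\in S}e_i .$$
We call $\mathcal P$ **stable** if $\sigma_S\ge0$ for all $S\in\mathcal P$. This is the internal stability of [6] with side payments, as in [13].

The notion matches the CFG of [1]. There each player names its desired partners, maximal partitions form by mutual consent, and a player evaluates several possible partitions by the worst one. If a Nash equilibrium induces a unique partition $\mathcal P$, then naming no partner induces $\mathcal P_{-i}$ [1, Lemma 1]. Hence $\mathcal P$ is stable, whatever the sharing rule.

Conversely, suppose each $i$ receives at least $e_i$ and names its own coalition. A deviation by $i$ either changes nothing or has $\mathcal P_{-i}$ among its resulting partitions, so it is not profitable. In all our examples the members of a coalition are identical, and the equal division used in [1] suffices.

### B. Price of anarchy

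For a class of markets, $P_{oA}(\varepsilon)$ is the supremum of $W^*/W$ over its $\varepsilon$-small markets, the permitted selections and the stable partitions.

## IV. Initial Analysis

In a separable market, conditions (1) decouple across resources. In this section we fix one resource, and $U_i,z_i,e_i,\sigma_S,W,W^*$ denote its contributions. The slacks may have either sign. The grand coalition is efficient, so we assume $|\mathcal P|\ge2$. Strict monotonicity then forces $p>0$.

### A. Demand of a coalition

For $q>0$, let $d_S(q)$ be the unique maximizer of $U_S(x)+q\ln(1-x)$ on $[0,1)$. It is characterized by $q/(1-x)\in\partial U_S(x)$. It is continuous and nonincreasing, with limits $1$ and $0$ as $q\to0$ and $q\to\infty$. With $D=\sum_{S\in\mathcal P}d_S$, the selected equilibrium is
$$p=\min\{q:D(q)\le1\},\qquad x_S=d_S(p).$$

**Lemma 4 [Sub-coalitions].** *Let $(x_j)_{j\in S}$ be an optimal division of $d_S(q)$, let $\mu=q/(1-d_S(q))$, and let $\emptyset\ne T\subseteq S$. Then*
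$$d_T(\mu)\le\sum_{j\in T}x_j\le d_T(q)\le d_S(q).$$
*Consequently, the price after an exit from $S\in\mathcal P$ lies in $[p,\mu_S]$.*

### B. Payoff from a unilateral deviation

The exit of a small player can raise the price substantially. The next lemma controls all such jumps by a single number. Fix $q>p$ with $D(q)=1-\delta$, and write $x'_S=d_S(q)$ and $\sigma=\sum_S\sigma_S$. Observe that
$$W\ge\sum_S\frac{q\,x'_S}{1-x'_S}\ge q(1-\delta).\tag{2}$$

**Lemma 5 [Exit Bound].** *Every player has $e_i\ge U_i(z_i)-qz_i/(1-\delta)$. Hence*
$$W^*-W+\sigma\le\frac q{1-\delta}-p.\tag{3}$$

### C. Reduction to market shares

Let $Z_S=\sum_{i\in S}z_i$, so that $\sum_SZ_S=\sum_Sx_S=1$. Put $W^o=\sum_Sx_S/(1-x_S)$.

**Lemma 6 [Reduction].** *Suppose $\delta\le1/20$ and all $x_S\le9/10$. Scale the utilities so that $q=1$, and put $u=1-p\in(0,1)$. Then $W\ge W^o-100\delta$. Further, there are numbers $g_S$, with sum $G=W^*-W-112\delta$, such that*
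$$g_S+\sigma_S\le x_S\min\{u,x_S\},\tag{4}$$
$$g_S\le\begin{cases}\dfrac{x_S-u}{1-x_S}\,(Z_S-x_S),&Z_S\ge x_S,\\[2mm]-\dfrac{x_S}{1-x_S}\,(x_S-Z_S),&Z_S<x_S.\end{cases}\tag{5}$$

One may read $g_S$ as the loss attributable to $S$, and $u$ as the price jump available to deter exits.

## V. Single Resource

Define
$$\rho=\max_{0\le x\le1}\frac{1+x^2}{1+x^3}=1.1184\ldots$$
The maximum is attained at the root $x^*=0.596\ldots$ of $x^3+3x=2$.

**Theorem 1 [Single Resource].** *For single-resource markets,*
$$\rho\le P_{oA}(\varepsilon)\le\rho+140\sqrt\varepsilon.$$

**Proof:** The proof is in Appendix A. ∎

The lower bound uses a *threshold market*, with piecewise linear utilities and $n\ge2$ players of each of two types:

- An A-player has slope $H$ on its first $a/n$ units, slope $1$ on the next $b/n$, and slope $\beta$ thereafter.
- A B-player has slope $t$ on its first $c/n$ units and slope $\beta$ thereafter.

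Here $0<\beta<t<1<H$, $a,b,c\in(0,1)$, $a+b\le1$ and $H(1-a)\ge t$.

Suppose all B-players and $K<n$ A-players are alone, while the other A-players form a cartel. Let $p_K$ be the price. Put $s_K=1-a-c-Kb/n$ and $\tau=t(1-1/n)$.

**Lemma 7 [Threshold Market].**
*i) If $0\le s_K<(n-K)b/n$ and $c+K(a+b)/n\in[\beta,\tau]$, then $p_K=c+K(a+b)/n$. Lone A-players get $(a+b)/n$, B-players get $c/n$, and the cartel gets $(n-K)a/n+s_K$.*

*ii) If $s_K<0$, then $p_K>\tau$.*

**Remarks:** The cartel's size adjusts until one more exit would make the price jump. The types therefore need no tuning as $n$ grows. The construction in Appendix A works for every $a\in(0,1)$. It gives a stable price near $1-a$, whereas the price with all players alone exceeds $\tau$. Thus a stable cartel of arbitrarily small players can also remove almost all of the operator's revenue.

## VI. Several Separate Resources

With several resources, only the total slack of a coalition has to be nonnegative. A harmless cartel on one resource can then pay for a harmful one on another.

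**Theorem 2 [Separable Markets].** *For separable markets with any number of resources,*
$$\tfrac87\le P_{oA}(\varepsilon)\le\tfrac87+140\sqrt\varepsilon.$$
*Three resources suffice for the lower bound.*

The loss disappears when demand is elastic. The following result covers asymmetric linear utilities, for which $\alpha=0$.

**Corollary 1 [Elastic Demand].** *Consider an $\varepsilon$-small separable market. Suppose that, for some $\alpha\ge0$, every $U_{i\ell}$ is differentiable on $(0,\infty)$ with $x^\alpha U'_{i\ell}(x)$ nondecreasing. Then every stable partition has*
$$W^*/W\le(1+\sqrt\varepsilon)/(1-\sqrt\varepsilon)^{\alpha+1}.$$

Both proofs are in Appendix A.

## VII. Networks

In a network, each player has a route, which is a set of resources. Its *rate* is its smallest share along the route.

**Theorem 3 [Networks].** *For general markets, $P_{oA}(\varepsilon)=4/3$ for every $\varepsilon$. The lower bound holds on networks with utilities linear in the rates, whichever equilibria are selected after exits.*

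**Proof:** The proof is in Appendix A. ∎

We use the following network, with integers $m\ge5$ and $n\ge3m$. There are $n$ A-players of value $1$ per unit rate, and $n$ B-players of value $v=m/(2m-1)$. For every set $I$ of $m$ A-players and every set $J$ of $m$ B-players there is a resource $(I,J)$, which lies on the routes of exactly those players.

Averaging the capacity constraints shows that the rates sum to at most $n/m$. It is therefore optimal to give each A-player rate $1/m$. Hence $W^*=n/m$ and the market is $(1/m)$-small.

**Lemma 8 [No Free Riding].** *Suppose all B-players are alone.*

*i) At every equilibrium, a lone A-player has payoff at most $1/m^2$.*

*ii) Suppose $K$ A-players are alone and the others form a cartel, where $K=0$ or $m\le K\le n/4$. For some $x\in[1/2,3/4]$ there is an equilibrium with $W/W^*=x+v(1-x)$, at which the cartel earns $x^2/m$ per member. If $K=0$, one can take $x=1/2$.*

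**Remarks:** A deviator cannot expand without slowing down almost everyone else, so its exit raises the price of its own route. The number of resources in this example grows exponentially in $1/\varepsilon$. Table I summarizes the results.

| Market | All players alone | Stable partitions |
|---|---|---|
| Separable, elastic (fixed $\alpha$) | $1$ | $1$ |
| Single resource | $1$ | $1.1184\ldots$ |
| Separable | $1$ | $8/7$ |
| Networks | $1$ | $4/3$ |

*Table I: Worst ratio $W^*/W$ as $\varepsilon\to0$.*

## VIII. With Adamant Players

Adamant players whose identities are known do not prevent these losses, as a constant fraction of the players in each example is already alone. We now let each player be adamant with probability $\pi\in(0,1)$, independently and privately.

An *arrangement* assigns to each set $L$ of adamant players a possibly random outcome. The outcome consists of a partition in which the members of $L$ are alone, its equilibrium, and individual payoffs $\varphi_i$ with $\sum_i\varphi_i\le W-\|p\|$. Members of $L$ receive their own equilibrium payoffs. This permits transfers between coalitions, as well as threats to disband.

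The arrangement is *stable* if nobody gains by pretending to be adamant:
$$\mathbb E[\varphi_i\mid i\notin L]\ge\mathbb E[\varphi_i\mid i\in L]\quad\text{for all }i.$$
Its *loss* is $1-\mathbb E[W]/W^*$.

**Theorem 4 [Randomly Adamant Players].**
*i) In every $\varepsilon$-small market with $r$ resources, every stable arrangement has loss at most $6\sqrt{\varepsilon\ln(r+1)/\pi}$.*

*ii) There is an absolute constant $c_0>0$ such that, for all $\varepsilon$ and all $\pi\le1/4$, some $\varepsilon$-small single-resource market has a stable arrangement with loss at least $c_0\min\{1,\sqrt{\varepsilon/\pi}\}$.*

*iii) For all $\varepsilon$ and all $\pi\le1/5$, some $\varepsilon$-small network has a stable arrangement with loss at least $1/10$.*

**Proof:** The proof is in Appendix A. ∎

For a single resource and $\pi\le1/4$, the worst loss thus vanishes exactly when $\pi/\varepsilon\to\infty$. Part iii) shows that some dependence on $r$ is necessary. We do not claim that the dependence in i) is optimal.

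## IX. Conclusions

We determined the worst welfare loss caused by coalitions of small players that are stable against unilateral exit. In the limit, the guaranteed fraction of optimal welfare is $0.894\ldots$ on a single resource, $7/8$ in separable markets and $3/4$ on networks. The unravelling found in [1] does yield efficiency in separable markets with elastic demand. On any fixed set of resources, uncertainty about who is adamant yields it as well. The corresponding constants under group deviations, and for networks with a bounded number of resources, remain open.

## Appendix A

### Proof of Theorem 1

**Upper bound.** By Lemma 3 we may assume $\delta\le1/20$, and we may also assume $|\mathcal P|\ge2$. Let $\bar x$ be the largest share, so that $\bar\mu=p/(1-\bar x)$ is the largest multiplier. Then
$$W^*-W\le\sum_S\mu_S(Z_S-x_S)\le\bar\mu-\bar\mu\bar x=p.\tag{6}$$
If $\bar x>9/10$, then $W\ge\bar\mu\bar x\ge9p$, and so $W^*/W\le10/9<\rho$.

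Otherwise apply Lemma 6 and put $\kappa=\rho-1$. It suffices to prove $G\le\kappa W^o$. Indeed, this gives $W^*-W\le\kappa W+124\delta$, and $W\ge19/20$ by (2).

Suppose $G>\kappa W^o$. Let $\mathcal Q=\{S:g_S>0\}$, $X=\sum_{S\in\mathcal Q}x_S$ and $x=\max_{S\in\mathcal Q}x_S$. By (5), every $S\in\mathcal Q$ has $Z_S>x_S>u$. In particular $X<1$. Stability, (4) and (5) give
$$G\le uX,\qquad G\le\frac{x-u}{1-x}(1-X).$$
Eliminating $u$ yields $G\le xX(1-X)/(1-xX)$. Also $W^o\ge x/(1-x)+1-x$. Therefore
$$\frac G{W^o}\le\frac{x(1-x)}{1-x+x^2}\cdot\frac{X(1-X)}{1-xX}.\tag{7}$$
The first factor is at most $1/3$. Evaluating the definition of $\rho$ at $3/5$ gives $\kappa\ge9/76>7/60$. So we have a contradiction whenever the second factor is at most $0.35$.

**Case 1: $|\mathcal Q|=1$.** Here $X=x$, and the right side of (7) equals $(1+x^2)/(1+x^3)-1\le\kappa$.

**Case 2: $x\le1/2$.** The second factor is at most $X(1-X)/(1-X/2)$. This is at most $0.35$, because $X^2-1.175X+0.35$ has negative discriminant.

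**Case 3: $|\mathcal Q|\ge2$ and $x>1/2$.** Here $x\le X-u$ and $W^o\ge3/2$, so $uX\ge G>0.175$. Thus $1-xX\ge1.175-X^2$. The second factor is again at most $0.35$, because $0.65X^2-X+0.41125$ has negative discriminant.

Each case contradicts $G>\kappa W^o$.

**Lower bound.** Fix $a\in(0,1)$ and $t\in(1-a^2,1)$. Take the threshold market with $b=1-a$, $H=t/(1-a)$, $\beta=(1-a)/2$ and $c$ slightly below $1-a$. Let $K=\lfloor n(1-a-c)/b\rfloor$. Then $0\le s_K<b/n$ and $s_{K+1}<0$. For large $n$, Lemma 7 gives $p_{K+1}>\tau$ and
$$p_K\to\bar p:=c+(1-a-c)/b .$$

A cartel member earns at least $a(H-p_K)/n$. After exit it earns at most $[a(H-\tau)+b(1-\tau)]/n$. Hence the partition is stable for all large $n$ provided that
$$a(t-\bar p)>b(1-t).$$
As $c\uparrow1-a$ we have $\bar p\to1-a$, and the condition becomes $t>1-a^2$. So it holds for $c$ close enough to $1-a$.

The optimum gives each A-player $1/n$, so the market is $(1/n)$-small, and
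$$W^*=Ha+1-a,\qquad W=Ha+(1-a-c)+tc.$$
Let $c\uparrow1-a$ and then $t\downarrow1-a^2$. These quantities tend to $1+a^2$ and $1+a^3$. Finally, take $a=x^*$. ∎

### Proof of Theorem 2

**Upper bound.** Again assume $\delta\le1/20$ and $|\mathcal P|\ge2$. We show that each resource satisfies
$$7(W^*-W)+4\sigma\le(1+980\delta)W.\tag{8}$$
Summing over resources proves the bound, since the total slack is nonnegative.

Suppose some $x_S>9/10$. By (3) and (6), which do not use stability, the left side of (8) is at most $3p+4q/(1-\delta)-4p\le5q$. Since $x'_S\ge0.85$, (2) gives $W\ge5q$.

Otherwise apply Lemma 6. By (4), the left side of (8) is at most $3G+4\sum_Sx_S\min\{u,x_S\}+784\delta$. As $W\ge W^o-100\delta$ and $W\ge19/20$, it suffices to prove
$$F:=3G+4\sum_Sx_S\min\{u,x_S\}-W^o\le0.$$
We repeatedly use $4y\le1/(1-y)$ on $[0,1)$. This settles the case $G\le0$.

If $G>0$, let $S_1$ have the largest share $x$ among coalitions with $g_S>0$. Then $Z_{S_1}>x>u$. Put $\gamma=(x-u)/(1-x)$ and $w_S=x_S/(1-x_S)$. Every coalition with $Z_S\ge x_S$ has $g_S\le\gamma(Z_S-x_S)$. Since $\sum_S(Z_S-x_S)=0$, (5) gives
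$$G\le\sum_{S:\,Z_S<x_S}(\gamma-w_S)(x_S-Z_S)\le\sum_{S\ne S_1}x_S(\gamma-w_S)^+.$$
Consequently
$$F\le4ux-\frac x{1-x}+\sum_{S\ne S_1}x_S\big[3(\gamma-w_S)^++4x_S-1-w_S\big].$$
If $\gamma\le w_S$, the bracket equals $4x_S-1/(1-x_S)\le0$. Otherwise it equals $3\gamma-1+4(x_S-w_S)\le3\gamma-1$. Thus
$$F\le4ux-\frac x{1-x}+(4x-3u-1)^+.$$
The right side is convex in $u$ and nonpositive at both $u=0$ and $u=x$. Hence $F\le0$.

**Lower bound.** Take $n\ge5$, two coalitions $C_1,C_2$ of $n$ players each, and $n$ lone outsiders. Put $v=n/(2n-1)$, $a=1/(2n+1)$ and $h=n/(n-4)$. The slopes of the utilities are as follows.

- On resource $j\in\{1,2\}$, members of $C_j$ have slope $1$ on their first $1/n$ units. Outsiders have slope $v$ throughout.
- On resource $3$, members of both coalitions have slope $2h$ on their first $a$ units, and slope $h$ thereafter.
- All other slopes equal $1/4$.

On resource $j\in\{1,2\}$ the price is $1/2$. Coalition $C_j$ gets half, and each outsider gets $1/(2n)$. A member of $C_j$ earns $1/(4n)$ there. Exit does not lower the price, so after exit it earns at most $1/(2n)$. Members of the other coalition earn $0$ there in either case.

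On resource $3$ the price is $h/2$. Each coalition gets half, and each member earns $ha+h/(4n)$. After an exit, the price $h(1-2a)$ and the shares $2a$, $(n-1)a$, $na$ satisfy (1). This price is unique, as the deviator's demand is strictly decreasing there. The deviator earns $ha+4ha^2\le ha+h/n^2$.

Exit therefore costs at least $h/(4n)-h/n^2=1/(4n)$ on resource $3$, and gains at most $1/(4n)$ elsewhere. So the partition is stable. The market is $(1/n)$-small, and
$$\frac{W^*}W=\frac{2+h(1+2na)}{1+v+h(1+2na)}\to\frac87 .$$
∎

### Proof of Corollary 1

Assume $|\mathcal P|\ge2$ and fix a resource. Since $\sum_Sx'_S=1-\delta$, some $S$ has $x'_S\ge(1-\delta)x_S>0$. Let $\mu'=q/(1-x'_S)$. We claim that $\mu'\le(1-\delta)^{-\alpha}\mu_S$.

This is clear if $\mu'\le\mu_S$. Otherwise, optimal divisions of $x'_S$ and $x_S$ satisfy $x'_j\le x_j$ for all $j\in S$ (see the proof of Lemma 4). Some $j$ has $x'_j\ge(1-\delta)x_j>0$. Then $\mu'=U'_j(x'_j)\le(x_j/x'_j)^\alpha U'_j(x_j)$, which proves the claim.

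It follows that
$$q=\mu'(1-x'_S)\le(1-\delta)^{-\alpha}(p+\delta\mu_Sx_S).$$
Both $p$ and $\mu_Sx_S$ are at most $W$. So (3) gives $W^*+\sigma\le(1+\delta)(1-\delta)^{-\alpha-1}W$. Now sum over resources. ∎

### Proof of Theorem 3

The upper bound is Lemma 3. In the network of Section VII, let all A-players form a cartel. At the equilibrium of Lemma 8(ii), each member earns $1/(4m)$. By Lemma 8(i), exit yields at most $1/m^2<1/(4m)$. The partition is therefore stable, and $W^*/W=2/(1+v)\to4/3$ as $m\to\infty$. ∎

### Proof of Theorem 4

**Part i).** Stability and Lemma 2 give
$$\mathbb E\varphi_i\ge\mathbb E[\varphi_i\mid i\in L]\ge U_i(z_i)-\frac{\mathbb E[\mathbf 1_{i\in L}\;p\cdot z_i]}{\pi(1-\varepsilon)}.$$
Let $Y_\ell=\sum_{i\in L}z_{i\ell}/\pi$ and $\Delta=\max_\ell(Y_\ell-1)^+$. Summing over players and using $\|p\|\le W^*$,
$$W^*-\mathbb EW\le\mathbb E\Big[\|p\|\Big(\frac{1+\Delta}{1-\varepsilon}-1\Big)\Big]\le2W^*(\varepsilon+\mathbb E\Delta).$$

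Put $\omega=\sqrt{\varepsilon\ln(r+1)/\pi}$. We may assume $\omega\le1$. Take $\lambda=\omega\pi/\varepsilon$, so that $\lambda z_{i\ell}/\pi\le1$. Independence and $e^s\le1+s+s^2$ on $[0,1]$ give
$$\mathbb Ee^{\lambda Y_\ell}\le\exp\Big(\sum_i\pi\big(e^{\lambda z_{i\ell}/\pi}-1\big)\Big)\le e^{\lambda+\lambda\omega}.$$
By Jensen's inequality, $e^{\lambda\mathbb E\Delta}\le(r+1)e^{\lambda\omega}=e^{2\lambda\omega}$. So $\mathbb E\Delta\le2\omega$. Since $\varepsilon\le\omega$, the loss is at most $6\omega$.

**Part ii).** Let $n=\max\{15,\lceil1/\varepsilon\rceil\}$ and $k=\lfloor\pi n\rfloor$. Let $K'\sim\mathrm{Bin}(n-1,\pi)$ and $\theta=\Pr(K'=k)$. As $k$ is a mode of $K'$, Chebyshev's inequality gives $\theta\ge3/(4+16\sqrt{\pi n})$. Take the threshold market with
$$a=\tfrac12,\quad t=\tfrac34,\quad H=2,\quad\beta=\tfrac14,\quad b=\tfrac\theta{30},\quad c=\tfrac12-\tfrac{kb}n.$$
It is $(1/n)$-small. The non-adamant A-players form a cartel and divide equally, and all others are alone. Let $K$ be the number of adamant A-players, and put $p_n=p_{n-1}$.

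Here $s_K=(k-K)b/n$ and $\tau\ge0.7$. Lemma 7 gives $\beta\le p_0$, $p_k\le5/8$ and $p_{k+1}>0.7$. By Lemma 4, $p_K$ is nondecreasing. Demand at price $1$ is at most $1/2$, so $p_K\le1=H(1-a)$. The cartel therefore always buys its slope-$H$ units.

Thus a member earns at least $a(H-p_K)/n$, while a lone A-player earns at most $[a(H-p_K)+b]/n$. The expected advantage of joining is at least
$$\frac{a\,\mathbb E[p_{K'+1}-p_{K'}]-b}n\ge\frac{0.0375\,\theta-\theta/30}n>0 .$$
B-players are indifferent, so the arrangement is stable.

If $\xi$ units of slope $1$ are allocated, then $W^*-W\ge(1-t)(b-\xi)$. For $K\le k$ we have $\xi=kb/n\le b/4$. For $k<K\le0.4n$, the cartel's share is at least $0.3$ and the price exceeds $0.7$. Its multiplier then exceeds $1$, so it buys no slope-$1$ units and $\xi\le0.4b$.

Markov's inequality gives $\Pr(K\le0.4n)\ge3/8$. As $W^*\le2$, the loss is at least $\frac38\cdot\frac{0.15\,b}2\ge\theta/1100$. This proves ii).

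**Part iii).** Take the network of Section VII with $m\ge\max\{5,1/\varepsilon\}$, and let $n\to\infty$. The non-adamant A-players form a cartel and divide equally. With probability $1-o(1)$ the number of adamant A-players lies in $[m,n/4]$, and we then select the equilibrium of Lemma 8(ii). Otherwise we select any equilibrium.

A member expects at least $(1-o(1))/(4m)$, and an adamant A-player earns at most $1/m^2$. So the arrangement is stable for large $n$. Since $v\le5/9$, with probability $1-o(1)$ we have $W/W^*\le(3+v)/4\le8/9$. The loss therefore exceeds $1/10$ for large $n$. ∎

## Appendix B

**Proof of Lemma 1.** Add an outside bid $\eta>0$ on every resource. Payoffs are then continuous, and concave in a coalition's own bids. Bids above $U_S(\mathbf 1)$ are never best responses. Hence a Nash equilibrium exists, by the existence theorem for concave games on compact convex strategy sets [14].

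Its first-order conditions give $\mu_{S\ell}(1-x_{S\ell})=p_\ell$, where $p_\ell$ includes $\eta$, and $\sum_Sx_{S\ell}=1-\eta/p_\ell$. The multipliers are bounded, since $\mu_{S\ell}=p_\ell+\mu_{S\ell}x_{S\ell}\le p_\ell+U_S(\mathbf 1)$. Any limit point as $\eta\to0$ is an equilibrium. ∎

**Proof of Lemma 2.** We have $\varphi_i\ge U_i(z_i)+\mu\cdot(y-z_i)-p\cdot y$. Substituting $p_\ell=\mu_\ell(1-y_\ell)$ gives the first inequality. For $w\in[0,1/2]$,
$$w(1-y_\ell)-(1-w)(w-y_\ell^2)=w^2-wy_\ell+(1-w)y_\ell^2\ge(w-y_\ell/2)^2\ge0.$$
Hence $\mu_\ell(w-y_\ell^2)\le p_\ell w/(1-w)$, which gives the second. ∎

**Proof of Lemma 3** (following [4]). Let $\bar\mu_\ell=\max_S\mu_{S\ell}$ be attained by a coalition with share $x$. By (1),
$$\sum_S\mu_{S\ell}x_{S\ell}\ge\bar\mu_\ell x+p_\ell(1-x)=\bar\mu_\ell\big(x+(1-x)^2\big)\ge\tfrac34\bar\mu_\ell .$$
Concavity now gives
$$W^*-W\le\sum_\ell\bar\mu_\ell-\sum_S\mu_S\cdot x_S\le\tfrac13\sum_S\mu_S\cdot x_S\le W/3.$$
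∎

**Proof of Lemma 4.** Varying only member $j$'s allocation shows that $\mu\in\partial U_j(x_j)$ for each $j\in S$. Likewise, an optimal division $(y_j)$ of a demand of $T$, with multiplier $\nu$, has $\nu\in\partial U_j(y_j)$. By concavity, $\nu>\mu$ implies $y_j\le x_j$ for all $j\in T$, and $\nu<\mu$ implies $y_j\ge x_j$. The three inequalities follow:

- If $d_T(\mu)>0$, its multiplier exceeds $\mu$, so $d_T(\mu)\le\sum_Tx_j$.
- If $d_T(q)<\sum_Tx_j$, its multiplier is below $\mu$, so $d_T(q)\ge\sum_Tx_j$, a contradiction.
- If $d_T(q)>d_S(q)$, its multiplier exceeds $\mu$, so $d_T(q)\le\sum_Tx_j\le d_S(q)$, a contradiction.

By the middle inequality, splitting $S$ does not lower total demand at any price. By the first inequality (with $q=p$) and $\mu_S\ge p$, total demand after the split is at most $1$ at price $\mu_S$. ∎

**Proof of Lemma 5.** Let $q_i$ be the price at $\mathcal P_{-i}$, and let $y=d_i(q_i)$. If $y\ge\delta$, then $y^2\ge z_i$, and Lemma 2 gives $e_i\ge U_i(z_i)$.

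Suppose $y<\delta$. By Lemma 4, the remainder of $i$'s coalition demands no more than the whole coalition would. Hence $1\le y+D(q_i)$. So $D(q_i)>D(q)$, and $q_i<q$. The multiplier of $i$ is then at most $q/(1-\delta)$, and Lemma 2 gives the claim.

Finally, (3) follows by summing, since $\sigma=W-p-\sum_ie_i$. ∎

**Proof of Lemma 6.** Let $\delta_S=x_S-x'_S\ge0$, so that $\sum_S\delta_S=\delta$. For $0\le w\le x_S$,
$$U_S(x_S)-U_S(w)\ge U_S(x'_S)-U_S(w)\ge\frac{x'_S-w}{1-x'_S}\ge\frac{x_S-w}{1-x_S}-100\delta_S.\tag{9}$$
The last step holds because $y\mapsto(y-w)/(1-y)$ has derivative at most $100$ on $[0,9/10]$. Taking $w=0$ and summing gives $W\ge W^o-100\delta$.

Define
$$g^0_S=\sum_{i\in S}U_i(z_i)-U_S(x_S)-(Z_S-x_S),\qquad g_S=g^0_S-110\delta_S-2\delta Z_S.$$
Then $G=W^*-W-112\delta$.

We claim that $g^0_S$ is at most the right side of (5) plus $100\delta_S$. Note that $\sum_{i\in S}U_i(z_i)\le U_S(Z_S)$. For $Z_S\ge x_S$, use the supergradient $\mu_S=(1-u)/(1-x_S)$. For $Z_S<x_S$, use (9) with $w=Z_S$. This proves the claim, and hence (5).

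Summing Lemma 5 over $S$ gives $g^0_S+\sigma_S\le ux_S+2\delta Z_S$. This proves (4) when $x_S\ge u$.

Now let $x_S<u$. Then $\mu_S<1$, and the claim gives $g_S\le-10\delta_S$. Let $(x'_i)$ be an optimal division of $x'_S$. By Lemma 4, the exit price of $i\in S$ satisfies $q_i\le\mu_S<q$, and $d_i(q_i)\ge d_i(q)\ge x'_i$. The function $U_i(w)-q_iw$ is nondecreasing on $[0,d_i(q_i)]$. Hence $e_i\ge U_i(x'_i)-\mu_Sx'_i$.

Since $U_S$ has the supergradient $1/(1-x'_S)\le10$ at $x'_S$, summing yields
$$\sum_{i\in S}e_i\ge U_S(x'_S)-\mu_Sx'_S\ge U_S(x_S)-10\delta_S-\mu_Sx_S.$$
As $\mu_S-p=\mu_Sx_S\le x_S$, we obtain $\sigma_S\le x_S^2+10\delta_S$. This proves (4). ∎

**Proof of Lemma 7.** i) The stated shares sum to $1$, and the cartel's share is $1$ minus the stated price. Its multiplier is therefore $1$, which is a supergradient at that share. The multipliers of lone A-players lie in $[\beta,1]$, and those of B-players lie in $[\beta,t]$. So (1) holds. At any lower price the cartel demands strictly more, so this is the lowest clearing price.

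ii) At price $\tau$, each lone A-player demands at least $(a+b)/n$, and each B-player at least $c/n$. The cartel demands at least $(n-K)a/n$, because $H(1-a)\ge t$. Total demand is at least $1-s_K>1$. ∎

**Proof of Lemma 8.** i) Fix optimal divisions within the coalitions. If $\mu_{S\ell}>0$, then $S$ holds exactly as much of $\ell$ as its members' rates require. Otherwise, discarding the excess would leave $U_S$ unchanged, contrary to the supergradient inequality. In particular, on a resource with positive price, the rates of its users sum to $1$.

Consider a lone player with value $w$ and rate $y$. By the above, $p_\ell=\mu_\ell(1-y)$ along its route. Varying all shares on the route together shows that its multipliers there sum to at least $w$, with equality if $y>0$. Hence its route has total price at least $w(1-y)$, with equality if $y>0$. Its payoff is $wy^2$.

Suppose a lone A-player $i$ has rate $y>1/m$. Take a resource $(I,J)$ with $i\notin I$. Some member of $I$ has rate at most $1/m$. Replacing that member by $i$ gives a resource whose rates have a strictly larger sum, which is still at most $1$. So $(I,J)$ has price zero.

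All positive prices thus lie on the route of $i$, and $\|p\|\le1$. But the rates of the B-players sum to at most $n/m$, so adding their route prices gives
$$m\|p\|\ge v\,(n-n/m)\ge0.4\,n>m.$$
This contradiction proves $y\le1/m$.

ii) Put $f=K/n$ and choose $x\in[1/2,3/4]$ with
$$(1-f)(1-x)+f\Big(1-\frac xm\Big)=v\Big(1-\frac{1-x}m\Big).\tag{10}$$
At $x=1/2$ the right side is $1/2$ and the left side is at least $1/2$, with equality if $f=0$. At $x=3/4$ the left side is at most $7/16$ and the right side exceeds $1/2$. So a solution exists.

Give every A-player $x/m$ and every B-player $(1-x)/m$ along its route. This fills all resources. Set prices as follows:

- Resources with $I$ inside the cartel have a common price, such that each member's route costs $1-x$.
- If $K\ge m$, resources with $I$ inside the set of lone A-players have a common price, such that each of their routes costs $1-x/m$.
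- All other prices are zero.

By symmetry, each B-route costs the average of the A-route prices, which is the left side of (10).

Define the multipliers by (1). Along each player's route they sum to that player's value. Hence $U_S(y)\le\mu_S\cdot y$ for all $y\ge0$, with equality at $x_S$. So $\mu_S\in\partial U_S(x_S)$, and we have an equilibrium. Each member earns $(x/m)\,x$, and $W=(n/m)\big(x+v(1-x)\big)$. ∎

## References

[1] S. Singhal and V. Kavitha, "Cooperative resource sharing with adamant player," arXiv preprint, December 2020.

[2] S. Singhal and V. Kavitha, "Coalition formation resource sharing games in networks," *Performance Evaluation*, 2021.

[3] F. Kelly, "Charging and rate control for elastic traffic," *European Transactions on Telecommunications*, 1997.

[4] R. Johari and J. N. Tsitsiklis, "Efficiency loss in a network resource allocation game," *Mathematics of Operations Research*, 2004.

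[5] A. Postlewaite and J. Roberts, "A note on the stability of large cartels," *Econometrica*, 1977.

[6] C. d'Aspremont, A. Jacquemin, J. J. Gabszewicz and J. Weymark, "On the stability of collusive price leadership," *Canadian Journal of Economics*, 1983.

[7] A. Hayrapetyan, É. Tardos and T. Wexler, "The effect of collusion in congestion games," *STOC*, 2006.

[8] T. Palfrey and H. Rosenthal, "Participation and the provision of discrete public goods: a strategic analysis," *Journal of Public Economics*, 1984.

[9] B. D. Bernheim and M. D. Whinston, "Multimarket contact and collusive behavior," *RAND Journal of Economics*, 1990.

[10] G. Mailath and A. Postlewaite, "Asymmetric information bargaining problems with many agents," *Review of Economic Studies*, 1990.

[11] N. Al-Najjar and R. Smorodinsky, "Pivotal players and the characterization of influence," *Journal of Economic Theory*, 2000.

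[12] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden and V. Syrgkanis, "The price of anarchy in large games," *STOC*, 2016.

[13] J. Eyckmans and M. Finus, "An almost ideal sharing scheme for coalition games with externalities," FEEM working paper, 2004.

[14] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, 1965.
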